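\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}

\title{Optimal Two-Sided Diagonal Preconditioning of Square Matrices\\ in $\widetilde O(\sqrt n)$ Newton Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of finding, to high accuracy, the row and column scalings that minimize the condition number of a matrix. Qu, Gao, Hinder, Ye, and Zhou gave an interior point algorithm with $O(\log(1/\epsilon))$ iterations. The hidden constant contains a factor of the dimension, and it depends on the matrix and on an a priori bound on the optimal scaling. We show that every invertible $n\times n$ matrix can be scaled to within a factor $1+\epsilon$ of its optimal condition number in $\sqrt n\log^{3/2}(1/\epsilon)\polylog(n)$ Newton steps. The bound does not depend on the entries of the matrix, and it holds even if the optimum is not attained. Each step costs polylogarithmically many matrix inversions. When an a priori bound is available, the leading term improves to $\sqrt n\log(1/\epsilon)$, up to logarithmic factors that do not involve $\epsilon$. The algorithm works with the logarithms of the scalings, and rests on a dimension-free third-derivative estimate for the log-determinant barrier in these variables. In contrast, short-step methods in the original variables need $\Omega(n^{3/2}\log(1/\epsilon))$ steps in the worst case. We also show that a comparable algorithm for tall matrices would give a polynomial parallel speedup for evaluating arbitrary Boolean circuits.
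\end{abstract}

\section{Introduction}
\label{sec:intro}

Rescaling rows and columns is the cheapest form of preconditioning, and it is a routine first step in solving a linear system $Ax=b$. The standard convergence bounds for iterative solvers are governed by the condition number
\[
\kappa(A)=\sigma_{\max}(A)/\sigma_{\min}(A).
\]
It is therefore natural to look for positive diagonal matrices $D_1,D_2$ that make $\kappa(D_1^{1/2}AD_2^{-1/2})$ as small as possible. We write $\kappa^*$ for the infimum. The analogous problem for the $\ell_1$ and $\ell_\infty$ operator norms has an explicit solution \citep{bauer}, but for the spectral norm one has to solve an optimization problem.

\citet{qu} formulate this as a quasi-convex problem in the entries of $D_1$ and $D_2$. Their main result (Theorem 1 there) is an interior point algorithm that makes one Newton update per iteration and reaches accuracy $O(\epsilon)$ in $O(\log(1/\epsilon))$ iterations. This bound treats $A$ as fixed. Their potential has to fall by an amount proportional to the number of rows times $\log(1/\epsilon)$, and the guaranteed decrease per step depends on $A$. The algorithm also searches only a box $I\preceq D_1\preceq\Delta I$, which is assumed to contain an optimal solution.

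The box is a real restriction. For a bidiagonal $n\times n$ matrix with $\kappa(A)\le 3$, every near-optimal $D_1$ can have condition number $(1/\epsilon)^{\Omega(n)}$. A method that takes short steps in the entries of $D_1$ then needs about $n^{3/2}\log(1/\epsilon)$ steps just to get there. This is $n$ times the usual iteration bound for a semidefinite program (SDP) of the same size.

In this paper we remove the obstacle for square matrices. We make three contributions. First, we give an interior point algorithm whose iteration count is $\sqrt n$ up to logarithmic factors in $n$ and $1/\epsilon$, for every invertible matrix (Theorem~\ref{thm:main}). It needs no box, and the count does not depend on $\kappa(A)$, on $\kappa^*$, or on the size of the optimal scaling. If a box is given, as in \citet{qu}, the count is also linear in $\log(1/\epsilon)$. Second, we prove the lower bound just described (Theorem~\ref{thm:short}), so the gain over short-step methods is not an artifact of their analysis. Third, we show that the problem for tall matrices encodes circuit evaluation with only a linear increase in size (Theorem~\ref{thm:tall}). We do not improve the known bounds for tall matrices, and this reduction indicates why our bound should not be expected there. Table~\ref{tab:rates} compares the iteration counts.

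\begin{table}[t]
\centering
\small
\begin{tabular}{|l|l|l|l|}
\hline
Method & Iterations & One iteration & Needs $\Delta$\\
\hline\hline
\citet{qu} & $C(A,\Delta)\,n\,\ell$ & Newton step & yes\\
Bisection with an SDP solver & $\sqrt n\,\ell\,(\ell+K_\Delta)$ & Newton step & yes\\
Cutting planes in $\log D_1,\log D_2$ & $n\,\ell$ & top singular pair & no\\
Short steps in $D_1$ (Theorem~\ref{thm:short}) & $\Omega(n^{3/2}\ell)$ in the worst case & any & --\\
\hline
Theorem~\ref{thm:main}(a), (b) & $\sqrt n\,\ell^{3/2}$ & Newton step & no\\
Theorem~\ref{thm:main}(c) & $\sqrt n\,(\ell+K_\Delta\sqrt\ell)$ & Newton step & yes\\
\hline
\end{tabular}
\caption{Two-sided preconditioning of an $n\times n$ matrix, with $\ell=\log(1/\epsilon)$ and $K_\Delta=\log(2n\kappa(A)\Delta)$. Powers of $\log n$, $\log\log\kappa(A)$ and $\log\log\Delta$ are omitted. The second and third rows are the usual estimates for general-purpose methods.}
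\label{tab:rates}
\end{table}

We close the introduction with a discussion of earlier work. The formulation of \citet{qu} is a generalized eigenvalue problem. Interior point methods for this class were developed by \citet{boyd}, \citet{nn95} and \citet{nem97}, and they also work in the entries of $D_1,D_2$. \citet{jambulapati} give fast algorithms for one-sided scaling, with polynomial dependence on $\kappa^*$ and $1/\epsilon$, and leave the two-sided case open. \citet{gao} develop scalable approximate methods for the one-sided problem. \citet{ghadimi} and \citet{dogan} give two-sided algorithms for smooth substitutes of $\kappa$.

Convexity of the square problem in logarithmic variables is due to \citet{sezginer} and \citet{braatz}, and it is our starting point. Combined with a cutting plane method \citep{jiang}, it gives the best previous worst-case cost at high accuracy that we know of. This is about $n^{\omega+1}$ operations, where $\omega$ is the matrix multiplication exponent. Theorem~\ref{thm:main}(b) reduces it to about $n^{\omega+1/2}$. The universal barrier \citep{nn94} would also give about $\sqrt n$ iterations, but evaluating it requires volume computations. Interior point methods in logarithmic variables are known for objectives that are sums of exponentials, such as matrix equilibration \citep{cohen,burgisser}. The spectral norm depends on the signs of the entries and is not of that form. Finally, we use the Lewis weight barrier for polytopes of \citet{ls}, and the algorithm of \citet{fazel} to evaluate it. \citet{song} extend that barrier to linear matrix inequalities, whereas our matrix inequality is not linear in the logarithmic variables.

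\section{Problem Setup and Algorithms}
\label{sec:setup}

For $A\in\R^{m\times n}$ of full column rank, let
\begin{equation}
\label{eq:problem}
\kappa^*=\inf\{\kappa(D_1^{1/2}AD_2^{-1/2}):\ D_1,D_2\succ0\text{ diagonal}\}.
\end{equation}
Except in Section~\ref{sec:tall}, we take $m=n\ge2$. The infimum need not be attained; see \citet{balakrishnan} for a study of existence. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\circ$ for the entrywise product. We count exact operations on real numbers, including comparisons, $\exp$ and $\log$. We fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied and inverted in $O(n^\omega)$ operations; $\omega=2.38$ is allowed.

\textbf{Overview.} Section~\ref{sec:reform} recalls the convex form of \eqref{eq:problem}. Section~\ref{sec:ipm} describes the barrier and states the main theorem, and Section~\ref{sec:limits} contains the two negative results. Appendix~\ref{app:facts} states the results we quote, Appendix~\ref{app:details} specifies the algorithm, and Appendix~\ref{app:proofs} contains all proofs.

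\subsection{Problem Reformulation}
\label{sec:reform}

For $M\in\R^{N\times N}$ and $x\in\R^N$, define
\[
M^x=e^{\Diag(x)}Me^{-\Diag(x)},\qquad \mu(M)=\inf_x\|M^x\|.
\]
Following \citet{braatz}, take $N=2n$ and
\[
M_A=\begin{pmatrix}0&A\\A^{-1}&0\end{pmatrix},\qquad e^{2\Diag(x)}=\begin{pmatrix}D_1&0\\0&D_2\end{pmatrix}.
\]
The two nonzero blocks of $M_A^x$ are $\tilde A=D_1^{1/2}AD_2^{-1/2}$ and $\tilde A^{-1}$. Their norms can be made equal by multiplying $D_2$ by a scalar. Hence
\begin{equation}
\label{eq:reduction}
\kappa(\tilde A)\le\|M_A^x\|^2\qquad\text{and}\qquad\kappa^*=\mu(M_A)^2 .
\end{equation}
So it suffices to approximate $\mu(M)$ for a general real matrix $M$. With $z=(x,t)\in\R^{N+1}$ and $B(z)=e^{-t}M^x$, the problem becomes
\begin{equation}
\label{eq:convex}
\log\mu(M)=\inf\{t:\ \|B(z)\|<1\}.
\end{equation}
The feasible set is convex \citep{sezginer}. Indeed, $B$ extends to an entire function of $z$ whose norm depends only on the real part of $z$, so $\log\|B(z)\|$ is convex by the three-lines theorem.

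\subsection{An Interior Point Algorithm in Logarithmic Variables}
\label{sec:ipm}

The natural barrier for \eqref{eq:convex} is
\[
F(z)=-\log\det\big(I-B(z)B(z)^T\big).
\]
It is not self-concordant, even in the scalar case: $-\log(1-e^{2s})$ behaves like $e^{2s}$ as $s\to-\infty$. Our main technical result is that this scalar defect is the only one. Consider a direction along which each $\log|B_{ij}|$ changes at rate at most $g$. Lemmas~\ref{lem:derivatives} and~\ref{lem:order} give
\begin{equation}
\label{eq:key}
|F'''|\le 5\,(F'')^{3/2}+2g\,F''
\end{equation}
along that direction. The constants do not depend on the dimension or on the distance to the boundary. The first term is that of ordinary self-concordance, and the second is of the type studied by \citet{bach}.

It remains to add a term whose Hessian controls $g$. Very small entries of $B$ turn out to be harmless, so it is enough to control the relative change of the quantities $L-\log|B_{ij}(z)|$, where $L$ is of order $\log(n/\epsilon)$. These are affine functions of $z$. Together with a large box they define a polytope, and we let $\psi$ be its Lewis weight barrier. The function $F+\Theta(L^2)\psi$ is then self-concordant, after scaling by a constant, in the region that the algorithm visits. We follow its central path. In each \emph{Newton update}, the Hessian of $\psi$ is replaced by an explicit matrix that approximates it within a factor $O(\log n)$.

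\begin{theorem}
\label{thm:main}
Let $A\in\R^{n\times n}$ be invertible and let $0<\epsilon\le1/3$. Put $\ell=\log(1/\epsilon)$ and $K=\log(2n\kappa(A))$. A deterministic algorithm, which makes one Newton update per iteration, returns positive diagonal matrices $D_1,D_2$ with
\[
\kappa(D_1^{1/2}AD_2^{-1/2})\le(1+\epsilon)\kappa^*.
\]
It can be run so as to meet any one of the following bounds, in which all constants are absolute.
\begin{enumerate}
\item[(a)] After $O(n^3)$ operations of preprocessing, it takes
\[
O\big(\sqrt n\,\log^{11/2}(n)\,\log^{3/2}(n/\epsilon)\big)
\]
iterations, each of $n^\omega\polylog(n\ell)$ operations.
\item[(b)] After $O(n^\omega)$ operations of preprocessing, it takes $\sqrt n\,\ell^{3/2}\polylog(nK)$ iterations, each of $n^\omega\polylog(nK\ell)$ operations.
\item[(c)] Suppose we are given $\Delta$ such that some optimal pair has $\kappa(D_1)\le\Delta$, and put $K_\Delta=K+\log\Delta$. After $O(n^\omega)$ operations of preprocessing, it takes $\sqrt n\,(\ell+K_\Delta\sqrt\ell)\polylog(nK_\Delta)$ iterations, each of $n^\omega\polylog(nK_\Delta\ell)$ operations.
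\end{enumerate}
\end{theorem}

The bound in (a) does not involve the entries of $A$, and the bound in (b) involves them only through $\log\log\kappa(A)$. Part (c) is the setting of \citet{qu}. It keeps their linear dependence on $\log(1/\epsilon)$ and replaces their factor $n$ by $\sqrt n$.

\section{Limits of Short-Step Methods and of Extensions to Tall Matrices}
\label{sec:limits}

\subsection{Short Steps in the Original Variables}

Call a step from a positive diagonal matrix $D$ to another one $D^+$ \emph{short} if $\|D^{-1}(D^+-D)\|_F\le1/2$. Suppose a barrier is the sum of a convex function and either $-\log\det D_1$ or $-\log\det(D_1-I)$, as is the barrier of \citet{qu}. Then every step of length at most $1/2$ in its local norm is short in $D_1$. As in \citet{nt02}, we bound the number of such steps from below by a distance.

\begin{theorem}
\label{thm:short}
Let $A\in\R^{n\times n}$ have diagonal entries $1$, superdiagonal entries $1/2$, and zeros elsewhere. Then $\kappa(A)\le3$ and $\kappa^*=1$. Suppose that $0<\epsilon<1/12$ and $\kappa(D_1^{1/2}AD_2^{-1/2})\le1+\epsilon$. Then $\kappa(D_1)\ge(12\epsilon)^{-(n-1)}$, and reaching $D_1$ from a multiple of the identity takes at least
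\[
\sqrt{\frac{n^3-n}{12}}\;\log\frac1{12\epsilon}
\]
short steps.
\end{theorem}

In particular, for this matrix no fixed box $I\preceq D_1\preceq\Delta I$ contains near-optimal scalings for all $\epsilon$. For polynomially small $\epsilon$, Theorem~\ref{thm:main}(a) is below this lower bound by a factor $n/\polylog(n)$.

\subsection{Tall Matrices}
\label{sec:tall}

When $m>n$, a row scaling can discard rows, and the choice of rows can simulate logical gates. A \emph{monotone circuit} is a sequence of gates $1,\dots,k$. Each gate is a constant, or the AND or OR of two earlier gates, and gate $k$ is the output. The next reduction is in the spirit of the P-hardness of linear programming \citep{dobkin}.

\begin{theorem}
\label{thm:tall}
Given a monotone circuit with $k$ gates and an integer $T\ge3$, one can write down, gate by gate, an integer matrix $A$ with the following properties. It has $2k$ columns, at most $3k$ rows, full column rank, and $\kappa(A)\le(kT)^{O(1)}$. If the output is true, then $\kappa^*<3$. If the output is false, then $\kappa^*\ge T$.
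\end{theorem}

Each iteration in Theorem~\ref{thm:main}(b) consists of polylogarithmically many matrix inversions, matrix products and entrywise operations. It therefore takes polylogarithmic parallel time and polynomial work. Suppose that tall matrices could be scaled to within a factor $2$ of the optimum in $m^{1-\gamma}\polylog(m\kappa(A))$ iterations of this kind, for some fixed $\gamma\in(0,1)$. With $T=12$, the scaled matrix would have condition number below $6$ or at least $12$, according to the output of the circuit. Traces of $O(\log k)$-th powers of its Gram matrix and of the inverse distinguish the two cases. Every Boolean circuit on a given input can be made monotone by doubling its gates. So every circuit of size $k$ could be evaluated, in the same model of computation, in parallel time $k^{1-\gamma}\polylog(k)$ with polynomial work. We know of no such algorithm; see \citet{condon} for background on polynomial parallel speedups.

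\section{Concluding Remarks}

For square matrices, optimal two-sided diagonal preconditioning takes about as many Newton steps as the standard bound for one well-scaled SDP, however badly the input or the solution is scaled. The same algorithm computes $\inf_D\|DMD^{-1}\|$ over positive diagonal $D$ for real $M$ (Theorem~\ref{thm:general}), which is the usual upper bound on the structured singular value. Our results concern exact arithmetic. We have not optimized the logarithmic factors, analyzed rounding errors, or run experiments. We do not know whether the exponent $3/2$ in Theorem~\ref{thm:main}(a) can be lowered to $1$ at the same cost per iteration.

\appendix

\section{Basic Facts about Self-Concordant Barriers}
\label{app:facts}

Let $\cP=\{z\in\R^d: s_k(z)>0,\ k=1,\dots,p\}$ be nonempty and bounded, where $s_k(z)=a_k^Tz+b_k$ and $a_k\ne0$. A \emph{self-concordant barrier} for $\cP$ is a convex $C^3$ function $\psi$ that tends to $+\infty$ at the boundary and satisfies $|\nabla^3\psi(z)[h,h,h]|\le2\|h\|_\psi^3$, where $\|h\|_\psi^2=h^T\nabla^2\psi(z)h$.

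We use two standard facts from \citet[Theorem 2.1.1 and Appendix 1]{nn94}. First, $z\pm h\in\cP$ whenever $\|h\|_\psi<1$. In particular $\nabla^2\psi\succ0$, and
\begin{equation}
\label{eq:dikin}
|a_k^Th|\le s_k(z)\|h\|_\psi\qquad\text{for all }k\text{ and }h.
\end{equation}
Second, if a symmetric trilinear form satisfies $|\mathcal T[h,h,h]|\le2|h|^3$ for a Euclidean norm $|\cdot|$, then $|\mathcal T[h,h',h']|\le2|h||h'|^2$.

Put $q=\max\{4,\log p\}$. The $\ell_q$ Lewis weights of the vectors $a_k/s_k(z)$ are $p$ positive numbers with sum $d$. We need only the following two results about them.

\begin{fact}[{\citealp[Theorem 30 and Lemma 31]{ls}}]
\label{fact:ls}
There are an explicit number $\nu$, depending only on $d$ and $p$, with $d\le\nu=O(d\log^5p)$, and a self-concordant barrier $\psi$ for $\cP$ with the following property. Let $w_k=w_k(z)$ be the Lewis weights multiplied by $\nu/d$, so that $\sum_kw_k=\nu$. Then
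\[
\nabla\psi=-\sum_k\frac{w_ka_k}{s_k},\qquad W\preceq\nabla^2\psi\preceq(q+1)W,\qquad\text{where } W=\sum_k\frac{w_ka_ka_k^T}{s_k^2}.
\]
\end{fact}

\begin{fact}[{\citealp[Theorem 1]{fazel}}]
\label{fact:weights}
The Lewis weights can be computed deterministically, each with relative error at most $\zeta$, in $O(q^3\log(pq/\zeta))$ rounds. A round takes $O(p)$ operations plus the evaluation of $a_k^T(\sum_jy_ja_ja_j^T)^{-1}a_k$ for all $k$, for one positive vector $y$.
\end{fact}

Fact~\ref{fact:ls} and the Cauchy--Schwarz inequality give
\begin{equation}
\label{eq:cs}
\sum_k\frac{w_k|a_k^Th|}{s_k}\le\sqrt\nu\,\|h\|_\psi .
\end{equation}

\section{Details on the Interior Point Algorithm in Section~\ref{sec:setup}}
\label{app:details}

Throughout, $N\ge2$, $0<\delta\le1/20$, and $M\in\R^{N\times N}$ satisfies $\|M\|_F=1/2$ and $\mu=\mu(M)>0$. We call a radius $R\ge4$ \emph{admissible} if there is a point $z^\circ=(x^\circ,t^\circ)$ with
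\[
\|z^\circ\|_\infty\le R/2,\qquad\|B(z^\circ)\|\le e^{-\delta},\qquad t^\circ\le\log\mu+3\delta .
\]
The algorithm uses $R$ but not $z^\circ$. The first lemma provides an admissible radius. Bounds of this kind are known for sums of exponentials \citep{straszak}.

\begin{lemma}
\label{lem:range}
If $\mu\ge e^{-K_0}$ with $K_0\ge1$, then $R=2N(K_0+\log(1/\delta))$ is admissible.
\end{lemma}

\subsection{The Log-Determinant Barrier in Logarithmic Variables}

Fix $z$ with $\|B\|<1$, where $B=B(z)$, and a direction $h=(\xi,\tau)\in\R^N\times\R$. Dots denote derivatives along $h$. Put
\[
u_i=\xi_i-\tau,\quad v_j=-\xi_j,\quad U=\Diag(u),\quad V=\Diag(v),\quad \partial Y=UY+YV .
\]
Then $(\partial Y)_{ij}=(u_i+v_j)Y_{ij}$, $\dot B=\partial B$ and $\ddot B=\partial\dot B$. Define
\[
P=(I-BB^T)^{-1},\qquad Q=(I-B^TB)^{-1},\qquad\langle Y,Z\rangle_B=\Tr(PYQZ^T).
\]
Let $|\cdot|_B$ be the norm of this inner product, and let $\alpha=|\dot B|_B$. Since $P,Q\succeq I$ have the same eigenvalues,
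\begin{equation}
\label{eq:norms}
\|Y\|_F\le|Y|_B\le\|P\|\,\|Y\|_F .
\end{equation}
Up to a constant, $|\cdot|_B$ is the classical Bergman metric of the matrix ball. It gives the Hessian of $F$.

\begin{lemma}
\label{lem:derivatives}
With $C=PB$, we have
\begin{align}
\dot F&=2\Tr U(P-I)+2\Tr V(Q-I),\label{eq:first}\\
\ddot F&=4\alpha^2=4\big[u^T(P\circ(P-I))u+2u^T(C\circ C)v+v^T(Q\circ(Q-I))v\big],\label{eq:second}\\
|\dddot F|&\le16\alpha^3+8\,|\langle\partial\dot B,\dot B\rangle_B|.\label{eq:third}
\end{align}
Moreover, $\dot F^2\le N\ddot F$ and $\dot P\preceq2\alpha P$.
\end{lemma}

The difficulty is the last term in \eqref{eq:third}. Estimating it through \eqref{eq:norms} would lose a factor $\|P\|$, which can be as large as $1/\delta$ or more on the central path. The next lemma avoids this loss and is the core of the analysis.

\begin{lemma}
\label{lem:order}
Let $g\ge0$, and suppose that $Y_{ij}=0$ whenever $|u_i+v_j|>g$. Then
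\[
|\langle\partial Y,Y\rangle_B|\le(g+3\alpha)\,|Y|_B^2 .
\]
\end{lemma}

Taking $Y=\dot B$ gives \eqref{eq:key}.

\subsection{A Locally Self-Concordant Barrier}

Let $R$ be admissible. Let $\cP\subset\R^{N+1}$ be the polytope defined by $|x_i|<R$ for all $i$, by $|t|<3R$, and by
\[
\sigma_{ij}(z):=L-\log|B_{ij}(z)|=L-\log|M_{ij}|-x_i+x_j+t>0\qquad\text{whenever }M_{ij}\ne0 .
\]
It has $O(N^2)$ constraints, and each $a_k$ has at most three nonzero entries, all equal to $\pm1$. Let $\psi,\nu,q$ be as in Fact~\ref{fact:ls}. The numbers $\nu$ and $q$ do not depend on $L$, so we may set
\begin{gather*}
L=2\log\frac{6000\,\nu\log(16R)}{\delta},\qquad\lambda=\min\{L,2R\},\qquad\Lambda=(72\lambda)^2,\\
\Phi=81N\log(1/\delta)+\Lambda\nu\log(21+10R/L).
\end{gather*}
Since $L\ge20$, we have $e^{L/2}\ge L^2$. Therefore
\begin{equation}
\label{eq:constants}
\Lambda\nu\le\Phi/3,\qquad N\le\Phi\le6000\,\nu L^2\log(16R)\le\delta e^L .
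\end{equation}
Our barrier is
\[
f=81F+\Lambda\psi\qquad\text{on}\qquad\cD=\{z\in\cP:\|B(z)\|<1\}.
\]
The set $\cD$ is bounded and convex, and contains $0$. The function $f$ tends to $+\infty$ at its boundary, and $H(z)=\nabla^2f(z)$ is positive definite. We write $\|h\|_z=(h^TH(z)h)^{1/2}$, and $\|\cdot\|_z^*$ for the dual norm. By Lemma~\ref{lem:derivatives} and \eqref{eq:cs},
\begin{equation}
\label{eq:gradient}
\|\nabla f(z)\|_z^*\le\sqrt{81N+\Lambda\nu}\le\sqrt\Phi .
\end{equation}

\begin{proposition}
\label{prop:sc}
If $z\in\cD$ and $\|P(z)\|\le e^L$, then $|\nabla^3f(z)[h,h,h]|\le2\|h\|_z^3$ for all $h$.
\end{proposition}

Call $z\in\cD$ \emph{safe} if $\|P(z)\|\le e^L/2$. The origin is safe, because $\|P(0)\|\le4/3$. Around a safe point, the usual consequences of self-concordance hold.

\begin{lemma}
\label{lem:local}
If $z$ is safe and $\|y-z\|_z\le s\le1/2$, then $y\in\cD$ and
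\[
(1-s)^2H(z)\preceq H(y)\preceq(1-s)^{-2}H(z).
\]
\end{lemma}

For $c\in\R^{N+1}$ and $\eta\in[0,1]$, let $z_c(\eta)$ be the unique minimizer of $f(z)+\eta c^Tz$ over $\cD$. The point $z_c(0)$ does not depend on $c$. By the implicit function theorem, $z_c'(\eta)=-H(z_c(\eta))^{-1}c$. The speed of this central path in the local norm is thus $\beta_c(\eta)=\|c\|^*_{z_c(\eta)}$.

\begin{proposition}
\label{prop:path}
\begin{enumerate}
\item[(i)] If $\|z\|_\infty\le R/2$ and $\|B(z)\|\le e^{-\delta}$, then $f(z)\le\min_\cD f+\Phi$. This applies to $z=0$ and to $z=z^\circ$.
\item[(ii)] If $\|c\|_\infty\le\Phi/\delta$, then $z_c(\eta)$ is safe for all $\eta\in[0,1]$.
\item[(iii)] If in addition $f(z_c(1))\le\min_\cD f+4\Phi$, then $\int_0^1\beta_c(\eta)\,d\eta=O\big(\sqrt{\Phi(L+\log R)}\big)$.
\end{enumerate}
\end{proposition}

\subsection{Path Following with Approximate Centers}

Put $\chi=6(q+1)$, $r=1/(20\chi)$ and $\zeta=r^2/\sqrt\Phi$. At a point $z\in\cD$, let $\tilde w_k$ approximate $w_k$ with relative error at most $\zeta$, and define
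\[
\widetilde\nabla f=81\nabla F-\Lambda\sum_k\frac{\tilde w_ka_k}{s_k},\qquad
\widetilde H=162\nabla^2F+4(q+1)\Lambda\sum_k\frac{\tilde w_ka_ka_k^T}{s_k^2}.
\]
By \eqref{eq:cs} and Fact~\ref{fact:ls}, and since $\zeta\le1/2$,
\begin{equation}
\label{eq:oracle}
\|\widetilde\nabla f(z)-\nabla f(z)\|_z^*\le\zeta\sqrt{\Lambda\nu}\le r^2,\qquad 2H(z)\preceq\widetilde H(z)\preceq\chi H(z).
\end{equation}
Given $c\ne0$, one iteration maps $(z,\eta)$ to
\begin{equation}
\label{eq:step}
z^+=z-\widetilde H(z)^{-1}\big(\widetilde\nabla f(z)+\eta c\big),\qquad
\eta^+=\eta\pm\frac{r^2}{\big(2\chi\,c^T\widetilde H(z)^{-1}c\big)^{1/2}},
\end{equation}
where $\eta^+$ is truncated to $[0,1]$. We say that $z$ is an \emph{approximate center} for $(c,\eta)$ if $\|z-z_c(\eta)\|_{z_c(\eta)}\le r$.

\begin{proposition}
\label{prop:newton}
Suppose that $0<\|c\|_\infty\le\Phi/\delta$ and that $z$ is an approximate center for $(c,\eta)$. Then $z^+$ is an approximate center for $(c,\eta^+)$. Unless $\eta^+$ was truncated, $\big|\int_\eta^{\eta^+}\beta_c\big|\ge r^2/(2\sqrt\chi)$.
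\end{proposition}

\begin{algorithm}[Path Following in Logarithmic Variables]
\label{alg}
\leavevmode
\begin{enumerate}
\item Set $z=0$, $c=-\widetilde\nabla f(0)$ and $\eta=1$. Apply \eqref{eq:step} with the minus sign until $\eta=0$. If $c=0$, set $\eta=0$ at once.
\item Set $c=(\Phi/\delta)e_{N+1}$, so that $c^Tz=\Phi t/\delta$. Apply \eqref{eq:step} with the plus sign until $\eta=1$.
\item Return the component $x$ of $z=(x,t)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}
\label{thm:general}
If $R$ is admissible, Algorithm~\ref{alg} returns $x$ with $\|M^x\|\le e^{5\delta}\mu(M)$ after
\[
O\big(\log^{5/2}(N)\sqrt{\Phi(L+\log R)}\big)
\]
iterations. Each iteration takes $O(N^\omega\log^3N\log\Phi)$ operations.
\end{theorem}

\section{Proofs of Results}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:range}}

Let $G=K_0+\log(1/\delta)$, and choose $x$ with $\|M^x\|\le(1+\delta)\mu$. After relabeling, $x_1\le\dots\le x_N$. Define $x^\circ$ by
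\[
x_1^\circ=0,\qquad x^\circ_{i+1}-x^\circ_i=\min\{x_{i+1}-x_i,\,G\},
\]
and let $y=x-x^\circ$. Then $\|x^\circ\|_\infty\le NG=R/2$ and $y$ is nondecreasing. If $y_i<y_j$, then a shortened gap lies between $i$ and $j$, so $x_j^\circ-x_i^\circ\ge G$.

Let $S_{ij}=e^{-|y_i-y_j|}M^x_{ij}$. For a standard Cauchy variable $\theta$ we have $e^{-|s|}=\mathbb E\,e^{\mathrm i\theta s}$. Thus $S$ is an average of unitary conjugates of $M^x$, and $\|S\|\le\|M^x\|$. If $y_i\ge y_j$, then $S_{ij}=M^{x^\circ}_{ij}$. Otherwise $S_{ij}=e^{-2|y_i-y_j|}M_{ij}^{x^\circ}$, so
\[
|M_{ij}^{x^\circ}-S_{ij}|\le|M^{x^\circ}_{ij}|\le e^{-G}|M_{ij}|.
\]
Hence $\|M^{x^\circ}\|\le\|S\|+e^{-G}\|M\|_F\le(1+2\delta)\mu\le e^{2\delta}\mu$. Take $t^\circ=\log\mu+3\delta$, which lies in $[-K_0,0]$ because $\mu\le1/2$. \qed

\subsection{Proof of Lemma~\ref{lem:derivatives}}

We use the identities $B^TP=QB^T$, $B^TP^{1/2}=Q^{1/2}B^T$, $BQB^T=P-I$ and $B^TPB=Q-I$, which follow from the singular value decomposition. We have $\dot F=2\Tr(P\dot BB^T)$, and substituting $\dot B=UB+BV$ gives \eqref{eq:first}. Next,
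\[
\dot P=P(\dot BB^T+B\dot B^T)P,\qquad\dot Q=Q(\dot B^TB+B^T\dot B)Q .
\]
Differentiating \eqref{eq:first}, we obtain
\[
\ddot F=2\Tr U\dot P+2\Tr V\dot Q=4\Tr(P\dot BQB^TU)+4\Tr(P\dot BQVB^T)=4\Tr(P\dot BQ\dot B^T).
\]
Expanding both factors $\dot B$ turns the last trace into
\[
\Tr\big(PU(P-I)U\big)+2\Tr(UCVC^T)+\Tr\big((Q-I)VQV\big),
\]
which proves \eqref{eq:second}.

Let $E=P^{1/2}\dot BQ^{1/2}$, so that $\|E\|_F=\alpha$ and
\begin{equation}
\label{eq:E}
P^{1/2}\dot BB^TP^{1/2}=EB^T .
\end{equation}
Then $\dot F=2\Tr(EB^T)$, so $\dot F^2\le4\alpha^2\|B\|_F^2\le N\ddot F$. Also, $P^{-1/2}\dot PP^{-1/2}=EB^T+BE^T$ has norm at most $2\alpha$. By symmetry, so does $Q^{-1/2}\dot QQ^{-1/2}$. Finally,
\[
\tfrac14\dddot F=\Tr(\dot P\dot BQ\dot B^T)+\Tr(P\dot B\dot Q\dot B^T)+2\langle\partial\dot B,\dot B\rangle_B ,
\]
and each of the first two terms is at most $2\alpha^3$ in absolute value. \qed

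\subsection{Proof of Lemma~\ref{lem:order}}

Replacing $h$ by $-h$ changes the sign of $\partial$ and preserves the hypothesis, so it suffices to bound $\langle\partial Y,Y\rangle_B$ from above. The claim involves only $B,U,V,Y$, and is unchanged if rows and columns are permuted separately. We may therefore assume $u_1\le\dots\le u_N$ and $v_1\le\dots\le v_N$.

Take Cholesky factorizations $P=S_1^TS_1$ and $Q=S_2^TS_2$ with $S_1,S_2$ upper triangular. Then
\[
S_1US_1^{-1}=U+T_1,\qquad S_2VS_2^{-1}=V+T_2,
\]
where $T_1,T_2$ are strictly upper triangular. We bound them through the skew-symmetric parts of the left sides, a classical device going back to Schur. We have
\[
\dot BB^T-B\dot B^T=UBB^T-BB^TU=P^{-1}U-UP^{-1}.
\]
Multiplying by $P^{1/2}$ on both sides and using \eqref{eq:E},
\[
P^{-1/2}UP^{1/2}-P^{1/2}UP^{-1/2}=EB^T-BE^T .
\]
The matrix $O=S_1P^{-1/2}$ is orthogonal, and $U+T_1=OP^{1/2}UP^{-1/2}O^T$. Hence
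\[
\sqrt2\,\|T_1\|_F=\|T_1-T_1^T\|_F=\|EB^T-BE^T\|_F\le2\alpha .
\]
The same argument applied to $B^T$ gives $\sqrt2\,\|T_2\|_F\le2\alpha$.

Let $\hat Y=S_1YS_2^T$. The map $Y\mapsto\hat Y$ carries $\langle\cdot,\cdot\rangle_B$ to the Frobenius inner product, and it sends $\partial Y$ to $(U+T_1)\hat Y+\hat Y(V+T_2)^T$. Therefore
\[
\langle\partial Y,Y\rangle_B\le\sum_{i,j}(u_i+v_j)\hat Y_{ij}^2+2\sqrt2\,\alpha\|\hat Y\|_F^2 .
\]
By triangularity, $\hat Y_{ij}$ is a linear combination of the entries $Y_{i'j'}$ with $i'\ge i$ and $j'\ge j$. If $\hat Y_{ij}\ne0$, one of these entries is nonzero, and so $u_i+v_j\le u_{i'}+v_{j'}\le g$. The sum is thus at most $g\|\hat Y\|_F^2=g|Y|_B^2$. \qed

\subsection{Proof of Proposition~\ref{prop:sc}}

Let $h\neq0$, $\rho=\|h\|_\psi$ and $g=4\lambda\rho$. Then
\[
\|h\|_z^2=324\alpha^2+\Lambda\rho^2=324(\alpha^2+g^2).
\]
Write $\dot B=Y+Z$, where $Y$ keeps the entries with $|u_i+v_j|\le g$ and $Z$ keeps the others. We claim that
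\begin{equation}
\label{eq:small}
|Z|_B\le e^{-L}g,\qquad|\partial Z|_B\le e^{-L}g^2 .
\end{equation}

Suppose first that $\lambda=2R$. Applying \eqref{eq:dikin} to the box constraints gives $|\xi_i|\le R\rho$ and $|\tau|\le3R\rho$. Hence $|u_i+v_j|\le5R\rho\le g$, and $Z=0$.

Now suppose that $\lambda=L$, and let $Z_{ij}\ne0$. By \eqref{eq:dikin}, $4L\rho<|u_i+v_j|\le\sigma_{ij}\rho$, so $\sigma_{ij}>4L$. For $k=1,2$, the function $\sigma^ke^{-\sigma}$ decreases on $[4L,\infty)$. Therefore
\[
|B_{ij}|\,|u_i+v_j|^k\le e^{L-\sigma_{ij}}(\sigma_{ij}\rho)^k\le e^{-3L}g^k .
\]
So $\|Z\|_F\le Ne^{-3L}g$ and $\|\partial Z\|_F\le Ne^{-3L}g^2$. Since $N\le e^L$ and $\|P\|\le e^L$, \eqref{eq:small} follows from \eqref{eq:norms}.

By \eqref{eq:small}, $|Y|_B\le\alpha+g$. By \eqref{eq:norms}, $|\partial Y|_B\le e^Lg\|\dot B\|_F\le e^Lg\alpha$. Lemma~\ref{lem:order} now gives
\begin{align*}
|\langle\partial\dot B,\dot B\rangle_B|&\le|\langle\partial Y,Y\rangle_B|+|\partial Y|_B|Z|_B+|\partial Z|_B\,\alpha\\
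&\le(g+3\alpha)(\alpha+g)^2+2\alpha g^2\le4(\alpha+g)^3 .
\end{align*}
By \eqref{eq:third}, $|\dddot F|\le48(\alpha+g)^3$. Since $\alpha+g\le\sqrt2\,\|h\|_z/18$, we get
\[
81|\dddot F|\le\tfrac{4\sqrt2}{3}\|h\|_z^3\le1.9\,\|h\|_z^3 .
\]
Finally, $\Lambda|\dddot\psi|\le2\Lambda\rho^3\le2\Lambda^{-1/2}\|h\|_z^3\le0.1\|h\|_z^3$. \qed

\subsection{Proof of Lemma~\ref{lem:local}}

Let $h=y-z\ne0$ and $z_\theta=z+\theta h$ for $\theta\in[0,1]$. Since $\|h\|_\psi\le\|h\|_z<1$, the segment lies in $\cP$. Consider its maximal initial part on which $\|B(z_\theta)\|^2<1-e^{-L}$. Proposition~\ref{prop:sc} applies there and gives $\big|\frac{d}{d\theta}\|h\|_{z_\theta}^{-1}\big|\le1$. Hence
\[
18\alpha\le\|h\|_{z_\theta}\le\frac{s}{1-\theta s}\le1 .
\]
By Lemma~\ref{lem:derivatives}, $\dot P\preceq P/9$, so $\|P(z_\theta)\|\le e^{1/9}e^L/2\le0.6\,e^L$ on this part. Since $\|P\|=(1-\|B\|^2)^{-1}$ and $\|B\|$ is continuous, the part is the whole segment. In particular $y\in\cD$.

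For any $h'\ne0$, the fact on trilinear forms in Appendix~\ref{app:facts} gives
\[
\Big|\frac{d}{d\theta}\log\|h'\|_{z_\theta}^2\Big|\le2\|h\|_{z_\theta}\le\frac{2s}{1-\theta s}.
\]
Integrating over $[0,1]$ proves the Hessian bounds. \qed

\subsection{Proof of Proposition~\ref{prop:path}}

(i) All slacks at $z$ are at least $\min\{L,R/2\}$, so $z\in\cD$. Let $y\in\cD$. We have $F(y)\ge0$ and
\[
F(z)\le-N\log(1-e^{-2\delta})\le N\log(1/\delta).
\]
Each slack varies by at most $10R$ over $\cP$, so $\gamma_k=s_k(y)/s_k(z)$ is at most $\Gamma=21+10R/L$. By Fact~\ref{fact:ls},
\[
\frac{d}{d\theta}\psi\big(y+\theta(z-y)\big)=\sum_kw_k\frac{\gamma_k-1}{(1-\theta)\gamma_k+\theta}\le\nu\,\frac{\Gamma-1}{(1-\theta)\Gamma+\theta},
\]
because each fraction increases with $\gamma_k$. Integrating gives $\psi(z)-\psi(y)\le\nu\log\Gamma$. Hence $f(z)-f(y)\le\Phi$.

(ii) Let $z_c(\eta)=(x,t)$. If $t\ge2R$, then $\|B\|\le\|B\|_F\le\|M\|_F=1/2$, and the point is safe. Suppose $t<2R$. The only slack that decreases with $t$ is $3R-t>1$, so $\partial\psi/\partial t\le\nu$ by Fact~\ref{fact:ls}. By \eqref{eq:first}, $\partial F/\partial t=-2\Tr(P-I)$. Stationarity in $t$ and \eqref{eq:constants} give
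\[
162\Tr(P-I)=\Lambda\frac{\partial\psi}{\partial t}+\eta c_{N+1}\le\Lambda\nu+\Phi/\delta\le2e^L .
\]
Thus $\|P\|\le1+e^L/81\le e^L/2$.

(iii) By \eqref{eq:dikin}, $\|h\|_\infty\le3R\|h\|_z$ for all $z\in\cD$. So $\beta_c\le3R\|c\|_1\le\bar\beta:=3R(N+1)e^L$. Since $\nabla f(z_c(\eta))=-\eta c$, we have $\frac{d}{d\eta}f(z_c(\eta))=\eta\beta_c(\eta)^2$. As in \citet{nn08}, we apply the Cauchy--Schwarz inequality:
\[
\int_0^1\beta_c\,d\eta\le1+\Big(\int_{1/\bar\beta}^1\eta\beta_c^2\,d\eta\Big)^{1/2}\Big(\int_{1/\bar\beta}^1\frac{d\eta}\eta\Big)^{1/2}\le1+\sqrt{4\Phi\log\bar\beta}.
\]
Finally, $\log\bar\beta=O(L+\log R)$. \qed

\subsection{Proof of Proposition~\ref{prop:newton}}

Write $z_*=z_c(\eta)$, $H_*=H(z_*)$, $\widetilde H=\widetilde H(z)$ and $h=z-z_*$. The point $z_*$ is safe by Proposition~\ref{prop:path}(ii), so Lemma~\ref{lem:local} applies around it. We have $\nabla f(z)+\eta c=\bar Hh$, where $\bar H=\int_0^1H(z_*+\theta h)\,d\theta$. Both $\bar H$ and $H(z)$ lie between $(1-r)^2H_*$ and $(1-r)^{-2}H_*$. Since $(1-r)^{-4}\le2$, \eqref{eq:oracle} yields
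\begin{equation}
\label{eq:sandwich}
\bar H\preceq\widetilde H\preceq2\chi\bar H,\qquad H_*\preceq\widetilde H\preceq2\chi H_* .
\end{equation}
With $b=\widetilde\nabla f(z)-\nabla f(z)$,
\[
z^+-z_*=(I-\widetilde H^{-1}\bar H)h-\widetilde H^{-1}b .
\]
By \eqref{eq:sandwich}, the map $I-\widetilde H^{-1}\bar H$ contracts the $\bar H$-norm by the factor $1-1/(2\chi)=1-10r$. Also, $\|\widetilde H^{-1}b\|_{z_*}\le(b^T\widetilde H^{-1}b)^{1/2}\le\|b\|_z^*\le r^2$. Hence
\[
\|z^+-z_*\|_{z_*}\le\frac{1-10r}{(1-r)^2}\,r+r^2\le r-7r^2 .
\]

Next we move the center. By \eqref{eq:sandwich}, the denominator in \eqref{eq:step} lies between $\beta_c(\eta)$ and $\sqrt{2\chi}\,\beta_c(\eta)$. As long as $\|z_c(\eta')-z_*\|_{z_*}\le r$, Lemma~\ref{lem:local} gives
\[
\beta_c(\eta')\ge(1-r)\beta_c(\eta),\qquad\|z_c'(\eta')\|_{z_*}\le\frac{\beta_c(\eta')}{1-r}\le\frac{\beta_c(\eta)}{(1-r)^2}\le2\beta_c(\eta).
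\]
Since $2\beta_c(\eta)|\eta^+-\eta|\le2r^2<r$, these bounds hold for all $\eta'$ between $\eta$ and $\eta^+$, and $\|z_c(\eta^+)-z_*\|_{z_*}\le2r^2$. By Lemma~\ref{lem:local} again,
\[
\|z^+-z_c(\eta^+)\|_{z_c(\eta^+)}\le\frac{r-5r^2}{1-2r^2}\le r .
\]
If $\eta^+$ was not truncated, the length covered is at least $(1-r)r^2/\sqrt{2\chi}\ge r^2/(2\sqrt\chi)$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

\emph{First phase.} Let $c=-\widetilde\nabla f(0)$. At the origin, $\Tr(Q-I)=\Tr(P-I)\le\frac43\|M\|_F^2=\frac13$, so $\|\nabla F(0)\|_\infty\le2/3$ by \eqref{eq:first}. All slacks at the origin exceed $1$. Hence $\|c\|_\infty\le54+2\Lambda\nu\le\Phi$.

By \eqref{eq:oracle}, $\|\nabla f(0)+c\|_0^*\le r^2$. If $\|y\|_0=r/2$, then Lemma~\ref{lem:local} gives
\[
f(y)+c^Ty\ge f(0)-\frac{r^3}2+\frac{(1-r)^2r^2}8>f(0).
\]
By convexity, $\|z_c(1)\|_0<r/2$. By Lemma~\ref{lem:local}, the origin is then an approximate center for $(c,1)$. Moreover, \eqref{eq:gradient} and Proposition~\ref{prop:path}(i) give
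\[
f(z_c(1))\le f(0)-c^Tz_c(1)\le f(0)+(\sqrt\Phi+1)r\le\min_\cD f+2\Phi .
\]
By Propositions~\ref{prop:path}(iii) and~\ref{prop:newton}, the phase ends after
\begin{equation}
\label{eq:count}
O\big(\sqrt\chi\,r^{-2}\sqrt{\Phi(L+\log R)}\big)=O\big(\log^{5/2}(N)\sqrt{\Phi(L+\log R)}\big)
\end{equation}
iterations, at an approximate center for $\eta=0$. This notion does not depend on $c$, so the point is a valid start for the second phase.

\emph{Second phase.} Let $c=(\Phi/\delta)e_{N+1}$ and $\bar z=z_c(1)=(\bar x,\bar t)$. By minimality,
\[
f(\bar z)+\frac\Phi\delta\,\bar t\le f(z^\circ)+\frac\Phi\delta\,t^\circ .
\]
We have $\bar t\ge\log\mu\ge t^\circ-3\delta$ by \eqref{eq:convex}, and $f(z^\circ)\le\min_\cD f+\Phi$ by Proposition~\ref{prop:path}(i). The last display therefore gives both
\[
f(\bar z)\le\min_\cD f+4\Phi\qquad\text{and}\qquad\bar t\le t^\circ+\delta\le\log\mu+4\delta .
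\]
So \eqref{eq:count} also bounds the length of this phase. The final point $z=(x,t)$ is an approximate center for $(c,1)$, and lies in $\cD$ by Lemma~\ref{lem:local}. Since $c=-\nabla f(\bar z)$, \eqref{eq:gradient} gives $(\Phi/\delta)|t-\bar t|\le r\sqrt\Phi$, so $|t-\bar t|\le\delta$. Hence $\|M^x\|<e^t\le e^{5\delta}\mu$.

\emph{Cost of an iteration.} By \eqref{eq:first} and \eqref{eq:second}, $\nabla F$ and $\nabla^2F$ can be formed in $O(N^\omega)$ operations. There are $O(N^2)$ vectors $a_k$, each with at most three nonzero entries. A round in Fact~\ref{fact:weights} therefore costs one inversion of order $N+1$ and $O(N^2)$ further operations. There are $O(\log^3N\log\Phi)$ rounds. Forming $\widetilde H$ and solving the systems in \eqref{eq:step} costs $O(N^\omega)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Put $\delta=\epsilon/20$. In each case we apply Theorem~\ref{thm:general} to a positive multiple $M$ of $M_A^y$, for a suitable $y$. If the output is $x$, then by \eqref{eq:reduction} the scaling $x+y$ gives condition number at most $e^{10\delta}\kappa^*\le(1+\epsilon)\kappa^*$. It remains to choose $M$ and an admissible $R$.

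(a) We start as in max-balancing \citep{schneider}. Consider the directed graph of the nonzero entries of $M_A$. It contains a cycle, because $M_A^2=I$. Let $\gamma$ be the largest geometric mean of the numbers $|(M_A)_{ij}|$ along a cycle. It can be computed in $O(N^3)$ operations \citep{karp}. The arc lengths $\log\gamma-\log|(M_A)_{ij}|$ have no negative cycle. A shortest path computation therefore gives, in $O(N^3)$ operations, a vector $y$ such that all entries of $M_A^y$ are at most $\gamma$ in absolute value. Products along cycles are unchanged by scaling, so $\mu(M_A)\ge\gamma\ge\|M_A^y\|_F/N$.

Take $M=M_A^y/(2\|M_A^y\|_F)$, and take $R$ from Lemma~\ref{lem:range} with $K_0=\log(2N)$. Then $L+\log R=O(\log(n/\epsilon))$ and $R/L=O(n)$. Since $\lambda\le L$, we have $\Phi=O(nL^2\log^6n)$. Theorem~\ref{thm:general} gives the stated bounds.

(b) Multiply $A$ by a scalar so that $\|A\|_F=\|A^{-1}\|_F$. Then $\|M_A\|_F^2=2\|A\|_F\|A^{-1}\|_F\le e^K$. Take $M=M_A/(2\|M_A\|_F)$. Since $\mu(M_A)\ge1$ and $e^K\ge4$, we have $\mu(M)\ge e^{-K}$. Take $R$ from Lemma~\ref{lem:range} with $K_0=K$. Then $L+\log R=O(\ell+\log(nK))$ and $R/L=O(nK)$. Hence $\Phi=n\ell^2\polylog(nK)$, and the bounds follow.

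(c) Take $M$ as in (b). Rescale the optimal pair in the hypothesis so that $I\preceq D_1\preceq\Delta I$ and $\|\tilde A\|=\|\tilde A^{-1}\|=\sqrt{\kappa^*}$. The matrices $A^{\pm1}$ and $\tilde A^{\pm1}$ all have norm at most $e^{K/2}$. From
\[
D_2^{-1/2}=A^{-1}D_1^{-1/2}\tilde A,\qquad D_2^{1/2}=\tilde A^{-1}D_1^{1/2}A
\]
we get $e^{-K}I\preceq D_2^{1/2}\preceq e^K\sqrt\Delta\,I$. The corresponding vector $x^\circ$ thus satisfies $\|x^\circ\|_\infty\le K_\Delta$ and $\|M^{x^\circ}\|=\mu(M)$. With $t^\circ=\log\mu(M)+\delta\in[-K,0]$, this shows that $R=4K_\Delta$ is admissible. Since $\lambda\le2R$, we have $\Phi\le n(\ell+K_\Delta^2)\polylog(nK_\Delta)$. Also $L+\log R=O(\ell+\log(nK_\Delta))$, and the bounds follow. \qed

\subsection{Proof of Theorem~\ref{thm:short}}

Since $\|A-I\|=1/2$, we have $\kappa(A)\le3$. Taking $D_1=D_2=\Diag(s,s^2,\dots,s^n)$ with $s\to\infty$ shows that $\kappa^*=1$.

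Let $D_1=\Diag(d)$, and rescale $D_2$ so that the singular values of $\tilde A=D_1^{1/2}AD_2^{-1/2}$ lie in $[1,1+\epsilon]$. The diagonal entries of $\tilde A$ are positive and are eigenvalues, so they are at least $1$. Each column has norm at most $1+\epsilon$. Therefore
\[
\frac{d_i}{4d_{i+1}}=\frac{\tilde A_{i,i+1}^2}{\tilde A_{i+1,i+1}^2}\le(1+\epsilon)^2-1\le3\epsilon .
\]
With $y_i=\log d_i$ and $\gamma=\log\frac1{12\epsilon}$, this says $y_{i+1}-y_i\ge\gamma$, which gives the bound on $\kappa(D_1)$. The squared Euclidean distance from $y$ to the constant vectors is
\[
\frac1n\sum_{i<j}(y_j-y_i)^2\ge\frac{\gamma^2}n\sum_{i<j}(j-i)^2=\gamma^2\,\frac{n^3-n}{12}.
\]
Since $|\log(1+s)|\le2|s|$ for $|s|\le1/2$, a short step moves the vector of logarithms by at most $1$. \qed

\subsection{Proof of Theorem~\ref{thm:tall}}

To gate $i$ assign a set $\mathcal G_i\subset\R^k$ of one or two vectors:
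\[
\mathcal G_i=\begin{cases}
\{0\}&\text{if $i$ is the constant true},\\
\{Te_k\}&\text{if $i$ is the constant false},\\
\{T(e_j+e_{j'})\}&\text{if $i$ is the AND of $j$ and $j'$},\\
\{Te_j,\,Te_{j'}\}&\text{if $i$ is the OR of $j$ and $j'$}.
\end{cases}
\]
The rows of $A$ are the following linear forms in $(x,y)\in\R^k\times\R^k$:
\[
x_i-y_i\quad(1\le i\le k),\qquad x_i+g^T(x-y)\quad(1\le i\le k,\ g\in\mathcal G_i).
\]
Choose one vector from each $\mathcal G_i$, and let $G$ be the matrix with these rows. The corresponding square submatrix of $A$ is $A_G:(x,y)\mapsto(x-y,\ x+G(x-y))$. Its inverse is $(a,b)\mapsto(b-Ga,\ b-Ga-a)$. Hence $A$ has full column rank and $\kappa(A)\le\|A\|\|A_G^{-1}\|\le(kT)^{O(1)}$.

Suppose the output is true. For each true OR gate, choose the vector of a true input; make the other choices arbitrarily. In the directed graph of $G$, true gates point only to earlier true gates. False gates point to earlier gates or to the true gate $k$. So the graph is acyclic, and $S^{-1}GS$ can be made arbitrarily small by a positive diagonal matrix $S$. Scale both blocks of columns by $S$, scale both blocks of rows of $A_G$ by $S^{-1}$, and scale the remaining rows by sufficiently small factors. The result is arbitrarily close to $(x,y)\mapsto(x-y,x)$ padded with zero rows. This map has condition number $(3+\sqrt5)/2<3$.

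Suppose the output is false. Consider any scaling $\tilde A$ of $A$, normalized so that $\|\tilde A\|=1$. Let $s_i$ be the larger of the factors that multiply the columns of $x_i$ and $y_i$, and let $i$ minimize $s_i$ among the false gates. Every $g\in\mathcal G_i$ has $g_j\ge T$ for some false gate $j$. In the row of $(i,g)$, the coefficients of $x_j$ and $y_j$ are then at least $T$ in absolute value. All entries of $\tilde A$ are at most $1$ in absolute value, so this row is multiplied by at most $1/(Ts_j)\le1/(Ts_i)$.

Now take $x=y=e_i$. Its image under $A$ equals $1$ in the rows $(i,g)$, of which there are at most two, and $0$ elsewhere. In the scaled coordinates this vector has norm at least $\sqrt2/s_i$, while its image under $\tilde A$ has norm at most $\sqrt2/(Ts_i)$. Hence $\sigma_{\min}(\tilde A)\le1/T$ and $\kappa(\tilde A)\ge T$. \qed

\end{document}
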